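# Sharp asymptotics for greedy and minimum covers of random (0,1)-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study covers of a random $m\times n$ matrix whose entries equal 1 independently with probability $p$. Assume that $np\to\infty$ and $(np)^{-o(1)}\le mp\le\exp((np)^{o(1)})$. If $p\to0$ and the predicted cover size tends to infinity, we determine the sizes of the greedy cover and of the minimum cover, with relative error $o(1)$ and additive error $o(1/p)$. Both are given by explicit functions of $\lambda=-m\ln(1-p)/\ln(np)$. In this range their ratio is below $6/5$, and it tends to 1 exactly when $|\ln\lambda|\to\infty$. The minimum fractional cover is found asymptotically in the same range. For fixed $p$ and $\lambda\to\infty$, the greedy and minimum sizes are each concentrated on two consecutive integers.

## 1. Introduction

Let $A=(a_{ij})$ be an $m\times n$ $(0,1)$-matrix. Column $j$ *covers* row $i$ if $a_{ij}=1$. A *cover* is a set of columns that covers every nonzero row. This is the set cover problem, with zero rows ignored so that a cover always exists. The minimum size $C(A)$ of a cover is the value of the integer program

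$$\min\sum_j x_j,\qquad \sum_j a_{ij}x_j\ge1\ \text{ for every nonzero row } i,\qquad \mathbf x\in\{0,1\}^n. \tag{1}$$

The greedy algorithm repeatedly takes a column that covers the most uncovered rows, with ties going to the smallest index. We write $G(A)$ for the size of its cover. Johnson [9] and Lovász [12] proved that $G(A)\le(1+\ln m)C(A)$. Slavík [14] found the worst case ratio up to an additive constant, and Feige [4] showed, under a complexity assumption, that no polynomial time algorithm improves its leading term.

Now let the entries of $A$ be independent, each equal to 1 with probability $p$. For constant $p$ this model was studied by Vercellis [16] and by Telelis and Zissimopoulos [15]. Kuzjurin [11] allowed any $p$ bounded away from 1. Under the conditions

$$\frac{\ln\ln n}{\ln mp}\to0,\qquad \frac{\ln m}{np}\to0, \tag{2}$$

he proved that $C(A)$ and $G(A)$ are both asymptotic to $\ln(mp)/|\ln(1-p)|$.

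The closest later work is that of Arpino, Dmitriev and Grometto [1]. For $m$ polynomial in $n$ and $n^{-\delta}\le p\le1/2$ with $\delta<1$, they found the orders of magnitude of the integral and fractional optima. They also located a change of behaviour at $mp\asymp\ln n$ and gave constant factor guarantees for the greedy algorithm.

Sharp results are known for some neighbouring problems. Lovig and Zadik [13] found the limiting maximum coverage by $k$ columns for parameters arising in group testing, where $(1-p)^k=1/2$. The domination number of a random graph, a symmetric version of the case $m=n$, is concentrated on two values when $p$ is not too small [17, 6, 3]. Greedy maximum coverage with fixed column sums is analysed in [2].

In this paper we determine the constants left open in [1], and refine Kuzjurin's formula far enough to separate the greedy cover from the minimum one. Our main assumption is

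$$np\to\infty,\qquad (np)^{-o(1)}\le mp\le\exp\big((np)^{o(1)}\big). \tag{3}$$

Put $\beta=-\ln(1-p)$ and $\lambda=\beta m/\ln(np)$. Theorem 1 gives explicit functions $c$ and $g$ such that, if $p\to0$ and $c(\lambda)/p\to\infty$, then $\beta C(A)$ and $\beta G(A)$ equal $c(\lambda)$ and $g(\lambda)$ with both additive and relative error $o(1)$. We prove that $1<g/c<6/5$. Thus the greedy algorithm is not asymptotically optimal when $\lambda$ has a finite positive limit.

When $p\to0$ and $\lambda\to\infty$, the theorem reads

$$\beta C(A)=\ln\lambda-\ln\ln\lambda+o(1),\qquad \beta G(A)=\ln\lambda+\kappa+o(1),$$

with an absolute constant $\kappa$. For fixed $p$ and $\lambda\to\infty$ it gives two-point concentration of both sizes. For large $\lambda$, the formula for $C(A)$ is the matrix counterpart of the domination results above. The main new points are the matching bounds on $G(A)$ and the treatment of $C(A)$ across the whole transition. Section 3 deals with fractional covers, and Section 4 with densities outside (3).

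## 2. Sharp average case analysis of the greedy algorithm

Throughout, $m$ and $p$ depend on $n$, and $0<p\le p_0$ for a constant $p_0<1$. "W.h.p." means with probability tending to 1, and asymptotic formulas for random variables hold in probability. We write

$$N=np,\qquad \Lambda=\ln N,\qquad \beta=-\ln(1-p),\qquad \lambda=\beta m/\Lambda .$$

Let $h(u)=u\ln u-u+1$ and $\varphi(x)=-\ln(1-e^{-x})$. Define $u=u(\lambda)>1$, $c=c(\lambda)>0$, $d(\lambda)$ and $g(\lambda)$ by

$$\lambda h(u)=1,\qquad c=\lambda\varphi(c),\qquad d(\lambda)=\lambda u(\lambda),\qquad g(\lambda)=\int_0^\lambda\frac{d\tau}{d(\tau)}.$$

The function $h(u)/u$ increases for $u\ge1$. Hence $d=u/h(u)$ increases with $\lambda$, the function $g$ is concave, and

$$h(su)\ge s\,h(u)\qquad(s,u\ge1). \tag{4}$$

**Lemma 1.** Let $X\sim\mathrm{Bin}(r,p)$ and $\mu=rp$.

(i) $\mathbf P\{X\ge s\mu\}\le e^{-\mu h(s)}$ for $s\ge1$, and $\mathbf P\{X\le\mu-y\}\le e^{-y^2/(2\mu)}$ for $y\ge0$.

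(ii) $\mathbf P\{X\ge\lfloor\mu\rfloor\}\ge1/2$.

(iii) For $1\le k\le r$ we have $\mathbf P\{X=k\}\ge(\mu/k)^ke^{-\beta r}$. If also $k<r$, then
$$\ln\mathbf P\{X=k\}\ge-\mu h(k/\mu)+k\ln(1-k/r)-(\beta-p)r-\ln(ek).$$

(iv) Let $p$ be fixed and $I(y)=y\ln\frac yp+(1-y)\ln\frac{1-y}{1-p}$. Then $\ln\mathbf P\{X\ge yr\}=-rI(y)+O(\ln r)$, uniformly for $p\le y\le1$.

Part (i) is Chernoff's bound [8], and (ii) is in [10]. Part (iii) follows from $\binom rk\ge(r/k)^k$, $\binom rk\ge(r-k)^k/k!$ and $k!\le ek(k/e)^k$. Part (iv) follows from Stirling's formula.

**Lemma 2.** (i) As $\lambda\to0$, each of $c$, $g$ and $1/u$ is asymptotic to $\lambda\ln(1/\lambda)$. There is a constant $\kappa$ such that, as $\lambda\to\infty$,
$$u=1+O(\lambda^{-1/2}),\qquad c=\ln\lambda-\ln\ln\lambda+o(1),\qquad g=\ln\lambda+\kappa+O(\lambda^{-1/2}).$$

(ii) For every $\lambda>0$ we have $1/u<c<g<\frac65c$.

**Proof.** As $\lambda\to0$ we have $u\ln u\sim1/\lambda$ and $c/\ln(1/c)\sim\lambda$. As $\lambda\to\infty$ we have $(u-1)^2\sim2/\lambda$ and $ce^c\sim\lambda$. Inverting these relations and integrating $g'=1/(\lambda u)$ gives (i).

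For (ii), write $\varphi=\varphi(c)$ and $v=e^\varphi=1/(1-e^{-c})$. Since $h(v)<(v-1)\varphi$ and $c=\ln\frac v{v-1}<\frac1{v-1}$, we get $h(v)<\varphi/c=h(u)$. So $z=u/v>1$, and $cu>cv>1$.

Differentiating $c=\lambda\varphi(c)$ gives $c'=\varphi/(1+\lambda(v-1))$. Thus $R=g'/c'=(h(u)+v-1)/(u\varphi)$. This can be rewritten in two ways:

$$R=1+\frac{\ln z-1+1/z}{\varphi},\qquad Rz=Q(c):=\frac{1-e^{-c}}c+\frac{e^{-c}}{\varphi}=\int_0^1\big(e^{-cs}+(1-e^{-c})^s\big)\,ds.$$

The first form gives $1<R\le1+(z-1)^2/(2\varphi)$. Suppose that $R\ge6/5$. Then $z\ge1+\sqrt{2\varphi/5}$, and $\varphi\ge e^{-c}$ yields
$$Q(c)\ge1.2+0.758\,e^{-c/2}.$$
By concavity of $y\mapsto y^s$, the function $Q$ is largest at $c=\ln2$ and decreases afterwards. Evaluation at the endpoints gives the following bounds.

| range of $c$ | $(0,2]$ | $[2,3]$ | $[3,4]$ | $[4,5]$ |
|---|---|---|---|---|
| $Q(c)$ is at most | 1.443 | 1.364 | 1.292 | 1.237 |
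| $1.2+0.758e^{-c/2}$ is at least | 1.478 | 1.369 | 1.302 | 1.262 |

For $c\ge5$ we have $Q(c)<1+1/c\le1.2$. Every case is a contradiction, so $1<R<6/5$. Integration from $\lambda=0$ completes the proof. ∎

**Theorem 1.** Assume (3), and fix $\varepsilon>0$.

(a) If $p\to0$ and $c(\lambda)/p\to\infty$, then w.h.p.
$$|\beta C(A)-c(\lambda)|\le\varepsilon\min\{1,c(\lambda)\},\qquad |\beta G(A)-g(\lambda)|\le\varepsilon\min\{1,c(\lambda)\}.$$

(b) If $p$ is fixed and $\lambda\to\infty$, then w.h.p.
$$\Big\lceil\frac{c(\lambda)-\varepsilon}\beta\Big\rceil\le C(A)\le\Big\lceil\frac{c(\lambda)+\varepsilon}\beta\Big\rceil,\qquad 
\Big\lceil\frac{\ln\lambda+\kappa_p-\varepsilon}\beta\Big\rceil\le G(A)\le\Big\lceil\frac{\ln\lambda+\kappa_p+\varepsilon}\beta\Big\rceil,$$
where the constant $\kappa_p$, defined in (9), depends only on $p$.

By Lemma 2, the function $g/c$ tends to 1 at $0$ and at $\infty$, and attains a maximum smaller than $6/5$. This gives the following consequence.

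**Corollary 1.** Under the assumptions of Theorem 1(a),
$$\frac{G(A)}{C(A)}=\frac{g(\lambda)}{c(\lambda)}+o(1).$$
The ratio is w.h.p. less than $6/5$. It tends to 1 in probability if and only if $|\ln\lambda|\to\infty$. If $\lambda\to\infty$, then $G(A)-C(A)=(\ln\ln\lambda+\kappa+o(1))/\beta$.

Numerically, $\kappa\approx-1.13$ and $\max g/c\approx1.12$, attained near $\lambda=10^4$. These values are not used in the proofs.

**Proof of Theorem 1.** We may take $\varepsilon<1/2$. By passing to subsequences, we may assume that $\lambda$ has a limit in $[0,\infty]$. Condition (3) gives $\lambda\ge N^{-o(1)}$, $\ln\lambda\le N^{o(1)}$ and $c=N^{o(1)}$. The function $e^x\varphi(x)=\sum_{j\ge1}e^{-(j-1)x}/j$ decreases, so

$$\lambda\varphi(x)\ge ce^{c-x}\ \ (x\le c),\qquad \lambda\varphi(x)\le ce^{c-x}\ \ (x\ge c). \tag{5}$$

*Lower bound for $C(A)$.* Let $\ell=\lfloor(c-\varepsilon\min\{1,c\})/\beta\rfloor$ and $x=\beta\ell$. Then $\ell\to\infty$ and $x=N^{o(1)}$. A given set of $\ell$ columns is a cover with probability
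$$\big(1-e^{-x}+(1-p)^n\big)^m\le\exp\Big\{-m\varphi(x)+\frac{me^{-N}}{1-e^{-x}}\Big\}.$$
The last fraction is $o(\ell)$ by (3). By (5),
$$m\varphi(x)=\ell\Lambda\,\frac{\lambda\varphi(x)}x\ge\ell\Lambda\,\frac cx\,e^{c-x}\ge(1+\varepsilon)\ell\Lambda.$$
Also $\ln\binom n\ell\le\ell\ln(en/\ell)=(1+o(1))\ell\Lambda$. The expected number of covers of size $\ell$ therefore tends to 0, and $C(A)>\ell$ w.h.p.

*Upper bound for $C(A)$.* We estimate a moment of order $1+\theta$ by size-biasing, a device familiar from branching random walks. A suitable choice of $\theta$ makes truncation unnecessary. We then amplify the resulting small probability by concentration, following an idea of Frieze [5].

**Lemma 3.** Let $1\le\ell\le n$, and put
$$a=(1-p)^\ell,\qquad \theta=1-a,\qquad \rho=\frac\ell n\,\theta^{-m/\ell}.$$
Let $Y$ be the least number of rows, zero rows included, that $\ell$ columns leave uncovered. Then $(\mathbf EY)^2\le2ma\ell\rho^\theta/\theta$.

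**Proof.** Let $Z$ count the $\ell$-sets of columns that cover all $m$ rows. Then $\mathbf EZ=\binom n\ell\theta^m$. Put $W=Z/\mathbf EZ$. Fix an $\ell$-set $S$, and let $\mathbf E^*$ denote expectation conditional on $S$ covering all rows. By symmetry, $\mathbf EW^{1+\theta}=\mathbf E^*W^\theta$.

For $T\subseteq S$ with $|T|=t$, let $L_T$ be $\theta^{-m}$ times the probability that $S$ covers all rows, given the columns of $T$. This is the density of the conditioned law of these columns with respect to their original law. The number of $\ell$-sets meeting $S$ exactly in $T$ is at most $\binom n\ell(\ell/n)^t$, and the columns outside $S$ are unaffected by the conditioning. Hence
$$\mathbf E^*[W\mid\text{columns of }S]\le\sum_{T\subseteq S}(\ell/n)^{|T|}L_T.$$
By concavity and subadditivity of $y\mapsto y^\theta$,
$$\mathbf EW^{1+\theta}\le\sum_{T\subseteq S}(\ell/n)^{\theta|T|}\,\mathbf EL_T^{1+\theta}.$$

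Put $w=(1-p)^{\ell-t}$. The rows are independent, so $\mathbf EL_T^{1+\theta}=(F(t)/\theta^{1+\theta})^m$, where
$$F(t)=1-\frac aw+\frac aw(1-w)^{1+\theta}=1-(1+\theta)a+a\sum_{j\ge2}(-1)^j\binom{1+\theta}{j}w^{j-1}.$$
Here $1-(1+\theta)a=\theta^2>0$, and the coefficients in the sum are nonnegative because $0<\theta<1$. Thus $F$ is a nonnegative combination of exponentials in $t$, and is log-convex on $[0,\ell]$. Since $F(0)=\theta^{1+\theta}$ and $F(\ell)=\theta$, it follows that $\mathbf EL_T^{1+\theta}\le\theta^{-\theta mt/\ell}$. Consequently $\mathbf EW^{1+\theta}\le(1+\rho^\theta)^\ell$. As $\mathbf EW=1$, Hölder's inequality gives

$$\mathbf P\{Y=0\}=\mathbf P\{W>0\}\ge(\mathbf EW^{1+\theta})^{-1/\theta}\ge\exp\{-\ell\rho^\theta/\theta\}. \tag{6}$$

Next let $Y_i$ be the value of $Y$ after row $i$ is deleted, and put $\xi_i=Y-Y_i\in\{0,1\}$. Choose an optimal $\ell$-set using only the other rows. If it covers row $i$, then $\xi_i=0$. So the conditional expectation of $\xi_i$ given the other rows is at most $a$.

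Let $\mathcal R_i$ be generated by the first $i$ rows, and put $\zeta_i=\mathbf E[\xi_i\mid\mathcal R_i]\in[0,1]$. The increments of the Doob martingale of $Y$ are $\zeta_i-\mathbf E[\zeta_i\mid\mathcal R_{i-1}]$, and $\mathbf E[\zeta_i^2\mid\mathcal R_{i-1}]\le a$. The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ now gives $\mathbf Ee^{-s(Y-\mathbf EY)}\le e^{s^2ma/2}$ for $s\ge0$. Taking $s=\mathbf EY/(ma)$, we obtain
$$\mathbf P\{Y=0\}\le\exp\{-(\mathbf EY)^2/(2ma)\}.$$
Comparison with (6) proves the lemma. ∎

Suppose that $\lambda$ is bounded away from 0. Take $\ell=\lceil(c+\varepsilon)/\beta\rceil=N^{o(1)}/p$ and $x=\beta\ell$. By (5),
$$ma\le m\varphi(x)\le e^{-\varepsilon}\ell\Lambda.$$
Hence $\rho\le N^{e^{-\varepsilon}-1+o(1)}$, while $\theta\ge1-e^{-\varepsilon}$. Lemma 3 gives $\mathbf EY\le\ell\sqrt{2\Lambda\rho^\theta/\theta}=o(1/p)$.

Always $C(A)\le\ell+Y$. In case (a) this gives $\beta C(A)\le c+\varepsilon+o(1)$, which suffices because $\varepsilon$ is arbitrary. In case (b), $Y=0$ w.h.p. For $\lambda\to0$, the upper bound on $C(A)$ will follow from the one on $G(A)$.

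*Two estimates for greedy steps.* Let the algorithm continue until all columns are used. Let $r_t$ be the number of uncovered rows after $t$ steps, zero rows included, and put
$$\tau_t=\beta r_t/\Lambda.$$
Thus $\tau_0=\lambda$. Since $\mathbf E\tau_n\le\lambda e^{-N}$, we have $\tau_n=o(1)$. The algorithm is therefore still running as long as $\tau_t$ exceeds a positive constant.

The first estimate uses binomial tails to guarantee a good column at each step, as in [1]. For a set $J$ of columns, $U(J)$ denotes the set of rows it leaves uncovered.

**Lemma 4.** Fix $0<\gamma<1$. W.h.p. the following holds for all $J$ with $|J|\le N^{\gamma/2}/p$ and all $k$. If $\mathbf P\{\mathrm{Bin}(|U(J)|,p)\ge k\}\ge N^{-1+\gamma}$, then some column covers at least $k$ rows of $U(J)$.

**Proof.** Put $L=N^{\gamma/2}/p$. There are at most $(en/L)^L\le e^{2L\Lambda}$ sets $J$. Condition on the columns of one of them and take the largest admissible $k$. At least $n/2$ independent columns remain. All of them fail with probability at most
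$$\exp\{-nN^{-1+\gamma}/2\}=\exp\{-LN^{\gamma/2}/2\}.$$
The union bound finishes the proof. ∎

All the step counts obtained below are at most $N^{o(1)}/p$, so Lemma 4 applies throughout them. The second estimate goes in the opposite direction. Let $\mathcal F_t$ record the indices and the entries of the first $t$ chosen columns.

**Lemma 5.** For $t+k\le n$ and any $y$ determined by $\mathcal F_t$,
$$\mathbf P\{r_t-r_{t+k}\ge y\mid\mathcal F_t\}\le\binom nk\mathbf P\{\mathrm{Bin}(r_t,1-(1-p)^k)\ge y\}\le\binom nk\mathbf P\{\mathrm{Bin}(kr_t,p)\ge y\}.$$

**Proof.** Fix a possible history. It determines the uncovered rows at each of its steps. The history occurs exactly when the chosen columns have the prescribed entries and no other column beats a chosen one at the relevant step. Under our tie rule, the latter condition is a decreasing event in the entries of the unchosen columns.

The event that some $k$ unchosen columns together cover at least $y$ of the remaining rows is increasing in these entries. By Harris's inequality [7], increasing and decreasing events in a product space are nonpositively correlated. The conditioning therefore does not raise the probability of this event, and the first inequality is a union bound. The second holds because $k$ columns cover at most as many rows as they have ones in those rows. ∎

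*The three phases of the algorithm.* We treat in turn large, small and intermediate values of $\tau_t$.

**Lemma 6.** Let $\lambda\to\infty$ and let $K$ be a large constant. There is a nonrandom time $t_0\le(\ln\lambda)/\beta$ such that $\lambda'=\lambda e^{-\beta t_0}$ satisfies $K\le\lambda'=O(K)$, and w.h.p.
$$\tau_{t_0}=\lambda'\big(1+O(K^{-1/2})\big).$$
The implied constants depend only on $p_0$.

**Proof.** Put $k=\lceil1/\beta\rceil$, so that $1\le\beta k=O(1)$. Let $t_0$ be the largest multiple of $k$ with $\lambda e^{-\beta t_0}\ge K$.

By Lemmas 1(ii) and 4, w.h.p. $r_{t+1}\le(1-p)r_t+1$ for all $t<t_0$. Hence $r_{t_0}\le m(1-p)^{t_0}+1/p$, and $\tau_{t_0}\le\lambda'+o(1)$.

For a binomial variable $X$ with mean $\mu$, Lemma 1(i) implies $\mathbf P\{\sqrt X<\sqrt\mu-w\}\le e^{-w^2/2}$ for $w>0$. Take $w^2=6k\Lambda$, and note that $\binom nk\le(en\beta)^k\le N^{2k}$. By Lemma 5, with conditional probability at least $1-1/N$,
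$$\sqrt{\tau_{t+k}}\ge e^{-\beta k/2}\sqrt{\tau_t}-\sqrt{6\beta k}.$$
There are at most $\ln\lambda=N^{o(1)}$ blocks of $k$ steps before $t_0$, so w.h.p. this holds in all of them. Summing a geometric series gives $\sqrt{\tau_{t_0}}\ge\sqrt{\lambda'}-O(1)$. ∎

**Lemma 7.** Let $p\to0$. W.h.p., whenever $t\le N^{1/10}/p$ and $\tau_t\le\eta\le1/8$,
$$G(A)\le t+\frac{4\eta\ln(e/\eta)+\Lambda N^{-1/2}}\beta+1.$$

**Proof.** Suppose that $r$ rows remain and that $\tau=\beta r/\Lambda$ lies in $[N^{-1/2},1/8]$. Put
$$k=\min\Big\{r,\Big\lfloor\frac{\Lambda}{2\ln(1/\tau)}\Big\rfloor\Big\}.$$
Then $1\le k\le\Lambda/4$ and $rp/k\ge\tau$. By Lemma 1(iii), $\mathbf P\{\mathrm{Bin}(r,p)\ge k\}\ge\tau^kN^{-\tau}\ge N^{-3/4}$.

By Lemma 4, the next step either finishes the cover or lowers $\tau$ by at least $\beta/(4\ln(1/\tau))$. In the second case it lowers the concave function $4\tau\ln(e/\tau)$ by at least $\beta$. Once $\tau<N^{-1/2}$, fewer than $\Lambda N^{-1/2}/\beta$ rows remain, and each step of the algorithm covers at least one of them. ∎

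**Lemma 8.** Let $p\to0$, and let $t_0\le N^{o(1)}/p$ be nonrandom. Suppose that w.h.p. $K_1\le\tau_{t_0}\le K_2$, for positive constants $K_1,K_2$. Then
$$\beta(G(A)-t_0)=g(\tau_{t_0})+o(1).$$

**Proof.** Fix $0<\eta<\min\{K_1,1/8\}$, and fix $\gamma>0$ with $(1-\gamma)u(K_2)\ge1$. Consider $r$ with $\tau=\beta r/\Lambda\in[\eta,K_2]$, so that $rp=(1+o(1))\tau\Lambda$.

Let $k=\lceil(1-\gamma)d(\tau)\Lambda\rceil$. Then $k=O(\Lambda)$, $k/r=O(p)$ and $(\beta-p)r=O(p\Lambda)$. Lemma 1(iii) and (4) give, uniformly in $\tau$,

$$\mathbf P\{\mathrm{Bin}(r,p)\ge k\}\ge N^{-\tau h((1-\gamma)u(\tau))-o(1)}\ge N^{-1+\gamma/2}. \tag{7}$$

By Lemma 4, each step in this range lowers $\tau$ by at least $(1-\gamma)\beta d(\tau)$. Since $g$ is concave, it lowers $g(\tau)$ by at least $(1-\gamma)\beta$. Together with Lemma 7 this yields
$$\beta(G(A)-t_0)\le\frac{g(\tau_{t_0})}{1-\gamma}+4\eta\ln(e/\eta)+o(1).$$

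For the reverse inequality, split the steps after $t_0$ into blocks of length $b=\lceil1/(\beta\Lambda)\rceil$. Then $\beta b\to0$ and $\binom nb\le(en\beta\Lambda)^b=N^{(1+o(1))b}$. By Lemma 1(i) and (4),
$$\mathbf P\{\mathrm{Bin}(br,p)\ge(1+\gamma)u(\tau)brp\}\le N^{-(1+\gamma-o(1))b}.$$
By Lemma 5, a block starting at $\tau\in[\eta,K_2]$ lowers $\tau$ by at most $(1+\gamma)\beta b\,d(\tau)=o(1)$, except with conditional probability at most $N^{-\gamma/2}$. By continuity of $d$, it then lowers $g(\tau)$ by at most $(1+2\gamma)\beta b$.

Only the first $O(\Lambda)$ blocks are needed, so w.h.p. none of them is exceptional. Since the algorithm is still running while $\tau\ge\eta$,
$$\beta(G(A)-t_0)\ge\frac{g(\tau_{t_0})-g(\eta)}{1+2\gamma}-o(1).$$
Now let $\eta$ and $\gamma$ tend to 0. ∎

*The size of the greedy cover in case (a).* If $\lambda$ has a finite positive limit, apply Lemma 8 with $t_0=0$.

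If $\lambda\to\infty$, take $t_0$ from Lemma 6. Lemmas 8 and 2 give, w.h.p.,
$$\beta G(A)=\ln(\lambda/\lambda')+g(\tau_{t_0})+o(1)=\ln\lambda+\kappa+O(K^{-1/2})+o(1).$$
Since $K$ is arbitrary, $\beta G(A)=g(\lambda)+o(1)$.

If $\lambda\to0$, put $\ell_0=\lambda\ln(1/\lambda)/\beta$ and $d_0=m/\ell_0=\Lambda/\ln(1/\lambda)$. Both tend to infinity by our assumptions. Fix a small $\gamma>0$ and let $k=\lfloor(1-\gamma)d_0\rfloor$. For $\gamma m\le r\le m$ and large $n$, we have $k\le r$ and $rp/k\ge\lambda$. Lemma 1(iii) gives

$$\mathbf P\{\mathrm{Bin}(r,p)\ge k\}\ge\lambda^kN^{-\lambda}\ge N^{-1+\gamma/2}. \tag{8}$$

By Lemma 4, after at most $m/k$ steps we have $\tau\le\gamma\lambda$. Lemma 7, together with $\lambda\ge N^{-o(1)}$, then gives
$$C(A)\le G(A)\le\Big(\frac1{1-\gamma}+4\gamma+o(1)\Big)\ell_0.$$
Since $c\sim g\sim\beta\ell_0$, this matches the lower bound for $C(A)$. Part (a) is proved.

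*The size of the greedy cover in case (b).* Put $s_1=\beta/\ln(1/p)$. For $\tau\le s_1$ let $y(\tau)=1$, and for $\tau>s_1$ define $y(\tau)\in(p,1)$ by $\tau I(y(\tau))=\beta$. Let $f(\tau)=\tau(1-y(\tau))$. This function is continuous, vanishes on $[0,s_1]$, and increases strictly to infinity on $[s_1,\infty)$.

Define $s_{j+1}$ by $f(s_{j+1})=s_j$. Since $0<y(\tau)-p=O(\tau^{-1/2})$,
$$\beta\le\ln(s_{j+1}/s_j)\le\beta+O(s_j^{-1/2}).$$
The errors are summable, so the following limit exists:

$$\kappa_p=\lim_{j\to\infty}(\beta j-\ln s_j). \tag{9}$$

Take $t_0$ from Lemma 6, so that w.h.p. $\tau_{t_0}$ is at most a constant $K_2$. Fix $0<\gamma<s_1$. By Lemma 1(iv) and compactness, there is $\gamma'>0$ such that, whenever $\tau=\beta r/\Lambda\in[\gamma,K_2]$,
$$\mathbf P\{\mathrm{Bin}(r,p)\ge(y(\tau)-\gamma)r\}\ge N^{-1+\gamma'},\qquad \mathbf P\{\mathrm{Bin}(r,p)\ge(y(\tau)+\gamma)r\}\le N^{-1-\gamma'}.$$
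For $\tau_t<\gamma$ we trivially have $|\tau_{t+1}-f(\tau_t)|<\gamma$. Apply Lemma 4, and Lemma 5 with $k=1$ and $n=O(N)$. As $\gamma$ is arbitrary, they give
$$\tau_{t+1}=f(\tau_t)+o(1)$$
for any bounded number of steps after $t_0$. Moreover $p^{r}=N^{-\tau/s_1}$, so by Lemma 4 a step that starts from $\tau\le s_1-\gamma$ finishes the cover.

By continuity and monotonicity of $f$, the following implications therefore hold w.h.p. for each fixed $j\ge1$:
$$\tau_{t_0}\le e^{-\varepsilon/2}s_j\ \Longrightarrow\ G(A)\le t_0+j,\qquad \tau_{t_0}\ge e^{\varepsilon/2}s_j\ \Longrightarrow\ G(A)>t_0+j.$$
For large $K$, Lemma 6 and (9) show that the first applies with $j=\lceil(\ln\lambda'+\kappa_p+\varepsilon)/\beta\rceil$. They also show that the second applies with $j=\lceil(\ln\lambda'+\kappa_p-\varepsilon)/\beta\rceil-1$. These integers are bounded, and $\beta t_0+\ln\lambda'=\ln\lambda$. This proves (b) and completes the proof of Theorem 1. ∎

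The upper bounds on $G(A)$ hold however ties are broken. The lower bounds hold for any order of priority fixed independently of $A$.

## 3. Fractional covers and the integrality gap

Let $q(A)$ be the value of (1) when the variables range over $[0,1]$. Kuzjurin [11] showed that $q(A)\sim1/p$ if $\ln m=o(np)$ and $\ln n=o(mp)$. The next theorem follows $q(A)$ through the transition, where [1] gives its order of magnitude.

**Theorem 2.** Under the assumptions of Theorem 1(a),
$$q(A)=\frac{1+o(1)}{p\,u(\lambda)}.$$

**Proof.** Put $\Delta=mp\,u(\lambda)\sim\Lambda d(\lambda)$. By (3) and Lemma 2, $\Delta\to\infty$ and $\Delta\le\exp(N^{o(1)})$. We must show that $q(A)\sim m/\Delta$. Again we may assume that $\lambda$ has a limit. Fix a small $\gamma>0$.

*Lower bound.* Call a column heavy if it has more than $(1+2\gamma)\Delta$ ones. By Lemma 1(i) and (4), a given row is covered by a heavy column with probability at most
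$$N\,\mathbf P\{\mathrm{Bin}(m,p)\ge(1+\gamma)\Delta\}\le N^{1-(1+\gamma)p/\beta}\to0.$$
Thus w.h.p. all but $o(m)$ rows are nonzero and meet no heavy column. Summing their constraints gives $(1-o(1))m\le(1+2\gamma)\Delta\,q(A)$.

*Upper bound.* There is an integer $k\ge(1-2\gamma)\Delta$ such that
$$P:=\mathbf P\{\mathrm{Bin}(m,p)\ge k\}\ge N^{-1+\gamma/2}.$$
This follows from (8), (7) or Lemma 1(ii), according as the limit of $\lambda$ is zero, finite and positive, or infinite.

Call a column large if it has at least $k$ ones. The number of large columns covering a given row is $\mathrm{Bin}(n,\pi)$, where $\pi\ge kP/m$ by symmetry of the rows. In particular $n\pi\ge(1-2\gamma)N^{\gamma/2}$.

Give each large column weight $1/((1-\gamma)n\pi)$. W.h.p. there are at most $(1+\gamma)nP$ large columns, so the total weight is at most
$$\frac{1+\gamma}{1-\gamma}\cdot\frac mk.$$
The expected number of violated constraints is at most $me^{-\gamma^2n\pi/2}=o(m/\Delta)$. Each can be repaired by raising one variable to 1. Letting $\gamma\to0$ completes the proof. ∎

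**Corollary 2.** Under the assumptions of Theorem 1(a),
$$\frac{C(A)}{q(A)}=(1+o(1))\,c(\lambda)u(\lambda).$$
The factor $cu$ exceeds 1 for every $\lambda$. It tends to 1 as $\lambda\to0$ and is asymptotic to $\ln\lambda$ as $\lambda\to\infty$.

## 4. Average case analysis: larger and smaller densities

Outside (3) we obtain leading terms only. The first result applies in particular when $mp\ge\exp((np)^\delta)$ for a fixed $\delta>0$. It contains the theorem of [11], weakening the first condition in (2) and replacing the second by $np\to\infty$.

**Theorem 3.** Let $np\to\infty$ and $\ln(mp)/\ln\ln(np)\to\infty$. Then $C(A)$ and $G(A)$ are both asymptotic to
$$L=\min\{n,\ \ln(mp)/\beta\}.$$

**Proof.** Put $D=mp$ and fix $0<\varepsilon<1$. Note that $pL\to\infty$.

*Lower bound.* Let $\ell=\lfloor(1-\varepsilon)L\rfloor$. A row is nonzero and missed by $\ell$ given columns with probability
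$$(1-p)^\ell\big(1-(1-p)^{n-\ell}\big)\ge D^{-1+\varepsilon}/2.$$
Since $1/p\le\ell\le(\ln D)/p$, the expected number of covers of size $\ell$ is at most
$$\exp\Big\{\frac{(1+\Lambda)\ln D-D^\varepsilon/2}p\Big\}\to0.$$

*Upper bound.* As $G(A)\le n$, we may assume that $(\ln D)/\beta\le(1-\varepsilon)n$. Choose a constant $0<\gamma<1$ such that $-\ln(1-(1-\gamma)p)\ge\beta/(1+\varepsilon/2)$ for all $p\le p_0$. Put $K=4/(\varepsilon\gamma^2)$.

Consider a set $J$ of at most $(1-\varepsilon/2)n$ columns that leaves $r\ge K/p$ rows uncovered. By Lemma 1(i), the conditional probability that no other column covers at least $(1-\gamma)rp$ of these rows is at most $\exp\{-\varepsilon\gamma^2Kn/4\}=e^{-n}$. So w.h.p. this happens for none of the at most $2^n$ sets $J$.

After $\lceil(1+\varepsilon/2)(\ln D)/\beta\rceil$ greedy steps, at most $K/p=o(L)$ rows therefore remain. Each needs at most one more step. ∎

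When $mp$ is a negative power of $np$, a typical useful column covers a bounded number of rows, and the answer depends on an integer parameter.

**Theorem 4.** Let $m\to\infty$, and let $k\ge1$ be a fixed integer such that $np(mp)^{k-1}\to\infty$ and $np(mp)^k\to0$. Then $q(A)$, $C(A)$ and $G(A)$ are all asymptotic to $m/k$.

**Proof.** The assumptions imply that $mp\to0$ and $np\to\infty$. A given row is zero, or meets a column with more than $k$ ones, with probability at most $e^{-np}+np(mp)^k\to0$. Summing the constraints of the other rows gives $q(A)\ge(1-o(1))m/k$.

Fix $\varepsilon>0$ and a set of $\lceil\varepsilon m\rceil$ rows. By Lemma 1(iii), the probability that no column covers at least $k$ of them is at most
$$\exp\{-n(\varepsilon mp/k)^ke^{-\beta m}\}=e^{-\omega(m)}.$$
W.h.p. this happens for none of the at most $2^m$ such sets. Hence $G(A)\le m/k+\varepsilon m$. Finally, $q(A)\le C(A)\le G(A)$. ∎

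For example, let $m=\lceil n^\alpha\rceil$ and $p=n^{-\delta}$, with $\alpha>0$ and $0<\delta<1$. Theorems 1, 2 and 4 give the asymptotics of all three quantities unless $(1-\delta)/(\delta-\alpha)$ is a positive integer. We do not treat the windows in which $np(mp)^k$ has a finite positive limit, nor the cases of bounded $np$ or bounded cover size.
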